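# The Price of Query-Size in Gradient-free and Projection-free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the function query complexity of constrained stochastic optimization depends on the number $K$ of points at which one sample may be evaluated. Each sample loss is Lipschitz and smooth in the norm whose unit ball is the constraint set. The points for one sample are chosen simultaneously, and samples are not revisited.

On the spectral-norm ball of square matrices with $d$ entries, we prove that reaching Frank-Wolfe gap $\epsilon$ takes $\tilde\Theta(d^{3/2}K^{-1/2}\epsilon^{-3})$ evaluations, for every $4\le K\le d$. Spending more evaluations on each sample thus lowers their *total* number, by a factor of up to $\sqrt d$. On the Schatten-$p$ ball with $p\ge2$, the complexity is $\tilde\Theta(d(d/K)^{1/2-1/p}\epsilon^{-3})$. The same law holds for convex minimization, with $\epsilon^{-2}$ in place of $\epsilon^{-3}$.

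On the $\ell_\infty$ ball, $O(\log^2(d/\epsilon))$ evaluations per sample give complexity $\tilde\Theta(d\epsilon^{-3})$, and exact sample gradients can save only logarithmic factors. All upper bounds are attained by one projection-free method. The lower bounds cover randomized algorithms, and hold for small $\epsilon$ once $d$ exceeds a polylogarithm of $1/\epsilon$.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathcal X} f(x)=\mathbb E_\xi[F(x;\xi)],\tag{1}$$

where $\mathcal X$ is the unit ball of a norm in dimension $d$, and the losses are smooth and possibly nonconvex. Only values of $F$ can be observed.

Huang, Tao and Chen (2020) solved (1) with $O(d\epsilon^{-3})$ evaluations using zeroth-order Frank-Wolfe methods. They also tracked the *query-size*, the number of evaluations behind one gradient estimate. Their single-sample method Acc-SZOFW\* has complexity $O(d\epsilon^{-3})$ at query-size $O(d)$, and $O(d^{3/2}\epsilon^{-3})$ at query-size $O(1)$. This raises a question: **does evaluating each sample at few points force one to make more evaluations overall?**

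In Euclidean geometry it does not. Two evaluations per sample are optimal for convex problems (Duchi et al., 2015), and the mini-batch method of Huang et al. needs only four.

Frank-Wolfe methods, however, are mostly used on other sets. Black-box attacks use the $\ell_\infty$ ball. Recent methods for training matrix weights use linear minimization over the spectral-norm ball (Pethick et al., 2025). On such sets it is natural to measure regularity in the norm of the set, which makes the problem class affine invariant (cf. Jaggi, 2013). We show that the answer then changes.

**Table 1.** Evaluations needed for Frank-Wolfe gap $\epsilon$ under Assumptions 1–3. The third column is the tuned Euclidean bound $O(dD^3\epsilon^{-3})$ for SPIDER-type methods, where $D$ is the Euclidean diameter. Lower bounds need small $\epsilon$ and $d\ge C\ln^4(3d/\epsilon)$.

| Constraint set | Evaluations per sample | Euclidean analysis | This paper |
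|---|---|---|---|
| Spectral-norm ball | $4\le K\le d$ | $O(d^{7/4}\epsilon^{-3})$ | $\tilde\Theta(d^{3/2}K^{-1/2}\epsilon^{-3})$ |
| Schatten-$p$ ball, $p\ge2$ | $4\le K\le d$ | $O(d^{7/4-3/(2p)}\epsilon^{-3})$ | $\tilde\Theta(d(d/K)^{1/2-1/p}\epsilon^{-3})$ |
| $\ell_\infty$ ball | $K\ge C\ln^2(3d/\epsilon)$ | $O(d^{5/2}\epsilon^{-3})$ | $\tilde\Theta(d\epsilon^{-3})$, with or without gradients |

### Contributions

1. We give a Frank-Wolfe method whose query complexity on Schatten-$p$ balls with $p>2$ decreases polynomially in $K$. It needs no low-rank or sparsity assumption.
2. We prove a lower bound that matches it, up to logarithms, jointly in $d$, $K$ and $\epsilon$. Its core is a multiscale low-rank noise that no fixed set of measurements filters out efficiently.
3. We prove the same trade-off for convex problems. In particular, two-point methods lose a factor $\tilde\Omega(\sqrt d)$ on the spectral-norm ball.
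4. We show that on the $\ell_\infty$ ball, zeroth-order and first-order oracles have the same worst-case complexity up to logarithms.

## 2. Related Works

### 2.1 Zeroth-Order Methods and Lower Bounds

Balasubramanian and Ghadimi (2018) and Sahu et al. (2019) obtained $\epsilon^{-4}$ rates for zeroth-order Frank-Wolfe methods, and Huang et al. (2020) improved the exponent to 3.

Zhang et al. (2026) and Xia and Yuan (2026) proved lower bounds in which the dimension and accuracy costs multiply. The latter obtain $\Omega(d\epsilon^{-4})$ when only the mean $f$ is smooth. These bounds are Euclidean, are linear in $d$, and do not involve $K$. Buzaglo and Kornowski (2026) proved an $\Omega(\epsilon^{-4})$ bound for the Frank-Wolfe gap, for zero-respecting first-order methods without sample smoothness.

Our hard function reveals hidden directions one at a time, an idea from Carmon et al. (2020) and Arjevani et al. (2023). Like Xia and Yuan, we charge an estimation cost to each direction.

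### 2.2 Variance-Reduced and Sketching Methods

Our outer loop is SPIDER (Fang et al., 2018) in its Frank-Wolfe form (Shen et al., 2019; Yurtsever et al., 2019).

The matrix estimator combines multilevel Monte Carlo (Giles, 2008), the low-rank sketch of Tropp et al. (2017), and random two-sided subspaces like those of Yu et al. (2024). Wang et al. (2018) and Cai et al. (2022) used sparse recovery in zeroth-order optimization, under sparsity or compressibility assumptions. A square-root law of the same shape as ours appears in quantum tomography (Chen, Li and Liu, 2024), under a different measurement model.

The $\ell_\infty$ estimator is a variant of the perfect $\ell_1$ sampler of Jayaram and Woodruff (2018), combined with the norm estimator of Li (2008). Mayekar and Tyagi (2020) showed that $O(\log d)$ bits per gradient suffice for convex problems in this geometry, but their encoder sees the whole gradient.

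## 3. Preliminaries

### 3.1 Geometries

Let $\|\cdot\|$ be the norm with unit ball $\mathcal X$, let $\|\cdot\|_*$ be its dual, and let $|\cdot|$ be the Euclidean (Frobenius) norm. We treat two cases.

- **Schatten ball.** Here $x\in\mathbb R^{n\times n}$, $d=n^2$, and $\|x\|$ is the $\ell_p$ norm of the singular values, with $2\le p\le\infty$. Put $\gamma=1-2/p$ and $\rho=n^{\gamma/2}$. The case $p=\infty$ is the spectral-norm ball.
- **Cube.** Here $x\in\mathbb R^d$ and $\|x\|=\|x\|_\infty$. Put $\rho=\sqrt d$.

In both cases $\|x\|\le|x|\le\rho\|x\|$ and $|v|\le\|v\|_*\le\rho|v|$.

Throughout, $\epsilon\in(0,1)$, $\ell=\ln(3d/\epsilon)$ and $\bar K=\min\{K,d\}$. The letters $c,C$ denote absolute positive constants. A tilde hides fixed powers of $\ell$.

### 3.2 Frank-Wolfe Gap and Assumptions

The Frank-Wolfe gap is $\mathcal G(x)=\max_{w\in\mathcal X}\langle\nabla f(x),x-w\rangle$. We normalize the regularity constants to one.

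**Assumption 1.** Each $F(\cdot;\xi)$ is differentiable, and $\|\nabla F(x;\xi)-\nabla F(y;\xi)\|_*\le\|x-y\|$ on $2\mathcal X$.

**Assumption 2.** $\|\nabla F(x;\xi)\|_*\le1$ on $2\mathcal X$.

**Assumption 3 ($K$-point oracle).** In each round the algorithm chooses at most $K$ points of $2\mathcal X$, using all earlier answers and its own randomness. A fresh sample $\xi$ is then drawn, and the exact values of $F(\cdot;\xi)$ at these points are returned. Each value counts as one evaluation.

Let $Q_K(\epsilon)$ be the smallest evaluation budget with which some algorithm returns $x\in\mathcal X$ with $\mathcal G(x)\le\epsilon$, with probability at least $2/3$ on every instance. Define $Q_K^{\rm cvx}(\epsilon)$ in the same way for convex $f$ and the criterion $f(x)-\min_{\mathcal X}f\le\epsilon$.

## 4. Sketched Stochastic Zeroth-Order Frank-Wolfe Algorithm

A finite difference approximates a linear *measurement* $\langle A,Z\rangle$ of a sample gradient $Z$. We first describe two estimators of $\mathbb EZ$ that use measurements of independent copies of $Z$. All measurements of one copy are fixed in advance.

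### 4.1 Low-Rank Gradient Estimator (LowGE)

This estimator is for Schatten balls with $K\ge4$. Let $q=\min\{n,\lfloor\sqrt{K/2-1}\rfloor\}$, and let $h\ge0$ be the least integer with $4\cdot2^h+3>q$.

For a copy $Z$, draw independent uniformly random $n\times q$ matrices $S,R$ with orthonormal columns, and put $B=\frac nqS^\top ZR$. Set $B^{(-1)}=0$ and $B^{(h)}=B$.

For $0\le j<h$ and $r=2^j$, draw standard Gaussian matrices $\Omega\in\mathbb R^{q\times(2r+1)}$ and $\Psi\in\mathbb R^{(4r+3)\times q}$. Let $O$ be an orthonormal basis of the range of $B\Omega$, and set

$$B^{(j)}=O(\Psi O)^\dagger\,\Psi B.\tag{2}$$

This needs only the entries of $B\Omega$ and $\Psi B$.

Let $b=\lceil168(h+1)(n/q)^{2+\gamma}\rceil$. For each $j=0,\dots,h$, average the matrix

$$\tfrac nq\,S\big(B^{(j)}-B^{(j-1)}\big)R^\top$$

over $2^{h-j}b$ fresh copies of $Z$, each with fresh random matrices. LowGE is the sum of these $h+1$ averages.

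### 4.2 Sampling Gradient Estimator (SamGE)

This estimator is for the cube, and has a bias parameter $\eta$. Let $\tau=\ln(6/\eta)$ and $k=\lceil C\tau\ln(6d/\eta)\rceil$.

For each coordinate, draw a unit-rate Poisson process on $(0,2\tau)$. Each point $a$ has a position $t_a$, a coordinate $i(a)$, and an independent vector $\omega_a\sim N(0,I_k)$. For a copy $Z$, measure

$$Y=\sum_a\frac{Z_{i(a)}}{t_a}\,\omega_a,\qquad \hat N=\cos^3(\pi/6)\prod_{j=1}^3|\langle c_j,Z\rangle|^{1/3},$$

where the vectors $c_j$ have independent standard Cauchy entries.

Let $a^*$ maximize $|\langle\om_a,Y\rangle|$ with $\om_a=\omega_a$, and form $\hat N\,\mathrm{sign}\langle\omega_{a^*},Y\rangle\,e_{i(a^*)}$. Use $0$ if there is no point. SamGE averages this vector over $4d$ independent repetitions.

### 4.3 Sk-SZOFW Algorithm

> **Algorithm 1 (Sk-SZOFW).** Input: $\eta=1/\lceil100/\epsilon\rceil$, $T$, and $z_0\in\mathcal X$. For $t=0,\dots,T-1$:
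>
> 1. If $1/\eta$ divides $t$, let $v_t$ be the average of $\eta^{-2}$ runs of the estimator on $Z=\nabla F(z_t;\xi)$.
> 2. Otherwise, let $v_t$ be $v_{t-1}$ plus the average of $\eta^{-1}$ runs on $Z=\nabla F(z_t;\xi)-\nabla F(z_{t-1};\xi)$.
> 3. Compute $w_t\in\arg\min_{w\in\mathcal X}\langle v_t,w\rangle$ and set $z_{t+1}=z_t+\eta(w_t-z_t)$.

The measurements of one sample are implemented as follows. Take an orthonormal basis $(E_j)$ of the span of the required directions. Replace $\langle E_j,\nabla F(z;\xi)\rangle$ by $(F(z+\mu E_j;\xi)-F(z;\xi))/\mu$. Then add independent $N(0,\kappa^2)$ noise to each resulting coordinate of $Z$.

We use $\kappa=\eta/d$ and $\mu=\kappa/(10N_0\sqrt d)$, where $N_0$ is the total number of samples. The added noise lets us control finite-difference errors although the estimators are nonlinear. A span of dimension $k$ costs at most $2k+2$ evaluations.

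## 5. Convergence Analysis

All proofs are in Appendix A. For an estimator $\hat Z$, we need the two bounds

$$\|\mathbb E\hat Z-\mathbb EZ\|_*\le\eta\,\mathbb E\|Z\|_*,\qquad \rho^2\,\mathbb E|\hat Z-\mathbb E\hat Z|^2\le\mathbb E\|Z\|_*^2.\tag{3}$$

**Lemma 1.** LowGE is unbiased and satisfies (3). It uses $O(\ell^2d(d/\bar K)^{\gamma/2})$ measurements. The measurements of one copy span at most $q^2$ dimensions.

**Lemma 2.** SamGE satisfies (3). For $\eta$ as in Algorithm 1, it uses $O(\ell^2)$ measurements per copy and $O(\ell^2d)$ in total.

**Theorem 1.** Suppose Assumptions 1–3 hold. On the Schatten ball, let $K\ge4$ and $\Lambda=d(d/\bar K)^{1/2-1/p}$. On the cube, let $K\ge C\ell^2$ and $\Lambda=d$.

(a) With $T=\eta^{-2}$, a uniformly chosen iterate among $z_0,\dots,z_{T-1}$ has gap at most $\epsilon$ with probability at least $2/3$. Hence $Q_K(\epsilon)=O(\ell^2\Lambda\epsilon^{-3})$.

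(b) If $f$ is convex and $T=\lceil\eta^{-1}\ln(1/\eta)\rceil$, then $z_T$ is $\epsilon$-optimal with probability at least $2/3$. Hence $Q_K^{\rm cvx}(\epsilon)=O(\ell^3\Lambda\epsilon^{-2})$.

**Remark 1.** The number of linear minimizations is $O(\epsilon^{-2})$ in (a) and $\tilde O(\epsilon^{-1})$ in (b), for every $K$.

## 6. Lower Bounds

### 6.1 Schatten Balls

The hard noise is a sum of random matrices of ranks about $1,2,4,\dots$. Given one factor of each, it is Gaussian, with covariance proportional to the form $\mathcal C$ below. The trace of $\mathcal C^{-1}$ on the measured subspace bounds what a sample reveals.

**Lemma 3.** Let $m\ge2$, $\gamma\in[0,1]$ and $\theta=500\ln m$. For each power of two $r\le m$, let $U_r,V_r$ be independent standard Gaussian $m\times r$ matrices. Define a quadratic form on $\mathbb R^{m\times m}$ by

$$\mathcal C(A)=m^{-\gamma}|A|^2+\sum_r r^{-1-\gamma}\big(|AV_r|^2+|A^\top U_r|^2\big).$$

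Then every fixed $k$-dimensional subspace $\mathcal S$ satisfies

$$\mathbb E\,\mathrm{tr}\,(\mathcal C|_{\mathcal S})^{-1}\le9\theta\,k^{1+\gamma/2}.$$

**Theorem 2.** Let $\epsilon\le c$ and $d\ge C\ell^4$. Under Assumptions 1–3, on the Schatten-$p$ ball with $2\le p\le\infty$ and for every $K\ge1$,

$$Q_K(\epsilon)\ge c\,\ell^{-C}d\Big(\frac d{\bar K}\Big)^{\frac12-\frac1p}\epsilon^{-3},\qquad Q_K^{\rm cvx}(\epsilon)\ge c\,\ell^{-C}d\Big(\frac d{\bar K}\Big)^{\frac12-\frac1p}\epsilon^{-2}.$$

The second bound already holds for linear losses.

**Remark 2.** Theorems 1 and 2 match for all $K\ge4$. On the spectral-norm ball, the endpoints $K=4$ and $K=d$ give $d^{3/2}\epsilon^{-3}$ and $d\epsilon^{-3}$. These are the two rates reported for Acc-SZOFW\* under Euclidean assumptions. The gap between them is avoidable for $p=2$ and unavoidable for $p=\infty$.

### 6.2 The Cube

**Theorem 3.** Let $\epsilon\le c$ and $d\ge C\ell^4$. Under Assumptions 1–3, on the cube and for every $K\ge1$,

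$$Q_K(\epsilon)\ge c\,\ell^{-C}d\epsilon^{-3},\qquad Q_K^{\rm cvx}(\epsilon)\ge c\,\ell^{-C}d\epsilon^{-2}.$$

Both bounds remain true if every evaluation also returns $\nabla F(x;\xi)$.

**Remark 3.** First-order convex bounds of order $d\epsilon^{-2}$ on the cube are classical (Agarwal et al., 2012). Theorem 1 shows that using only function values adds no second factor of $d$, in either the convex or the nonconvex case.

## 7. Conclusions

The cost of a small query-size depends on the constraint set. For $K\ge4$ it is at most polylogarithmic on the Euclidean ball, and it is $\tilde\Theta(\sqrt{d/\bar K})$ on the spectral-norm ball. On the cube, a polylogarithmic $K$ already matches first-order methods up to logarithms.

We have not optimized the logarithmic factors, and we report no experiments. The proof of Theorem 2 uses that the points for one sample are chosen together. The exact trade-off for adaptively chosen points remains open.

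## A. Supplementary Materials

We use four known facts.

**Fact 1** (Tropp et al., 2017, Theorem 4.3). For fixed $B$, the sketch (2) satisfies $\mathbb E|B-B^{(j)}|^2\le4\min_{\mathrm{rank}\,M\le2^j}|B-M|^2$.

**Fact 2** (Tropp, 2012, Theorem 1.4). Let $X_i\preceq I$ be independent centered symmetric $k\times k$ matrices with $\|\sum_i\mathbb EX_i^2\|_{\rm op}\le v$. Then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le k\exp\Big(-\frac{t^2/2}{v+t/3}\Big).$$

**Fact 3.** A standard Gaussian $m\times r$ matrix with $r\le m$ has operator norm at most $3\sqrt m$, except with probability $e^{-m/2}$.

**Fact 4** (Fano's inequality). Suppose an event has probability at most $p_0<1$ under the product of the laws of $u$ and $\mathcal O$. Then its probability under their joint law is at most $(I(u;\mathcal O)+\ln2)/\ln(1/p_0)$.

### A.1 Proof of Lemma 1

Fix $Z$. The dual Schatten exponent is $p'=2/(1+\gamma)$, and $\sigma_{r+1}(Z)\le r^{-1/p'}\|Z\|_*$. So the best rank-$r$ approximation $Z_r$ satisfies

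$$|Z-Z_r|^2\le\sigma_{r+1}(Z)^{2-p'}\|Z\|_*^{p'}\le r^{-\gamma}\|Z\|_*^2.$$

We have $\mathbb ESS^\top=\mathbb ERR^\top=\frac qnI$. Hence $\mathbb E[\frac nqSBR^\top]=Z$, and LowGE is unbiased by telescoping.

For the same reason, the linear map $Z\mapsto B$ preserves $|\cdot|^2$ in expectation. It also does not increase rank. Apply Fact 1 with the image of $Z_{2^j}$ as the competitor. This gives

$$\mathbb E|B-B^{(j)}|^2\le4\cdot2^{-j\gamma}\|Z\|_*^2,$$

which also holds trivially for $j=-1$ and $j=h$. Therefore $\mathbb E|B^{(j)}-B^{(j-1)}|^2\le24\cdot2^{-j\gamma}\|Z\|_*^2$.

The definition of $h$ gives $q/7\le2^h\le q$. By independence,

$$\rho^2\,\mathbb E|\hat Z-\mathbb E\hat Z|^2\le n^\gamma\frac{n^2}{q^2}\sum_{j=0}^h\frac{24\cdot2^{-j\gamma}}{2^{h-j}b}\,\mathbb E\|Z\|_*^2\le\frac{168(h+1)}{b}\Big(\frac nq\Big)^{2+\gamma}\mathbb E\|Z\|_*^2.$$

By the choice of $b$, this proves (3).

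A copy at level $j$ needs $O(q2^j)$ measurements. The total is $O((h+1)q^2b)=O(\ell^2d(n/q)^\gamma)$, and $q^2\ge c\bar K$. All measurements of a copy are linear functionals of its $q\times q$ matrix $B$. ∎

### A.2 Proof of Lemma 2

Fix $Z\ne0$. By homogeneity we may assume $\|Z\|_1=1$.

Each $\langle c_j,Z\rangle$ is standard Cauchy, with absolute moment $1/\cos(\pi s/2)$ of order $s\in(0,1)$. Thus $\mathbb E\hat N=1$ and $\mathbb E\hat N^2=27/8<4$. Averaging $4d$ repetitions gives the variance bound in (3).

For the bias, put $s_a=t_a/|Z_{i(a)}|$ and $\omega_a'=\mathrm{sign}(Z_{i(a)})\omega_a$. If $Z_{i(a)}=0$, put $s_a=\infty$ and $\omega'_a=\omega_a$. Then $Y=\sum_a\omega_a'/s_a$.

The finite $s_a$ form a Poisson process with intensity $\sum_i|Z_i|\mathbf 1\{s<2\tau/|Z_i|\}\le1$. The intensity equals $1$ on $(0,2\tau)$. Given the unlabeled family $\{(s_a,\omega_a')\}$, a point with $s_a<2\tau$ has coordinate $i$ with probability $|Z_i|$. The choice of $a^*$ depends only on this unlabeled family.

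Let $s_1$ be the smallest position, so that $\mathbb P(s_1>\tau)=e^{-\tau}$. Let $X$ be the sum of $(s_1/s_a)^2$ over the other points. Since $e^x-1\le2x$ on $[0,1]$,

$$\mathbb E[e^X\mid s_1]\le\exp\Big(\int_{s_1}^\infty2(s_1/s)^2ds\Big)=e^{2s_1}.$$

So $s_1\le\tau$ and $X\le3\tau$, except with probability $2e^{-\tau}$.

Put $\Sigma=(\sum_as_a^{-2})^{1/2}$ and $r_a=1/(s_a\Sigma)$. On the event above, $r_1\ge1/(2\sqrt\tau)$. Given the positions, $\langle\omega_a',Y\rangle/(k\Sigma)$ is an average of $k$ independent products of two standard Gaussians with correlation $r_a$.

The expected number of points is $2d\tau$. By Bernstein's inequality and a union bound, all these averages are within $1/(9\sqrt\tau)$ of their means, except with probability $4d\tau e^{-ck/\tau}\le e^{-\tau}$.

Let $\mathcal E$ be the intersection of these events. It depends only on the unlabeled family, and $\mathbb P(\mathcal E^c)\le3e^{-\tau}$. On $\mathcal E$ we have $r_{a^*}>r_1/2$ and $\langle\omega'_{a^*},Y\rangle>0$. Hence $s_{a^*}<2\tau$, and the reported sign is that of $Z_{i(a^*)}$.

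The signed unit vector, restricted to $\mathcal E$, therefore has expectation $\mathbb P(\mathcal E)Z$. It is independent of $\hat N$. So the $\ell_1$ bias is at most $2\mathbb P(\mathcal E^c)\le\eta$. ∎

### A.3 Proof of Theorem 1

Consider an ideal run in which the estimators receive exact measurements of $Z+\kappa G$, where $G$ is a fresh standard Gaussian vector. Since $\|E_j\|\le1$, Assumption 1 bounds the finite-difference error in each coordinate by $\mu$.

Given the sample and the past, the real and ideal measurements are Gaussian with covariance $\kappa^2I$. Their means are at distance at most $\mu\sqrt d$. So the two runs can be coupled to agree except with probability $N_0\mu\sqrt d/\kappa=1/10$. We analyze the ideal run.

We have $\mathbb E\|\kappa G\|_*^2\le\eta^2$. Hence $\mathbb E\|Z+\kappa G\|_*^2$ is at most $4$ in step 1 and at most $9\eta^2$ in step 2.

Within an epoch, $v_t-\nabla f(z_t)$ is a sum of conditional biases and martingale differences. By (3), the biases total at most $2\eta+3\eta$ in $\|\cdot\|_*$. The martingale has second moment at most $4\eta^2+9\eta^2$ in the Hilbert norm $\rho|\cdot|$. Thus

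$$\mathbb E\|v_t-\nabla f(z_t)\|_*\le(5+\sqrt{13})\eta\le9\eta.$$

The set $\mathcal X$ has diameter 2. Smoothness and the choice of $w_t$ give

$$f(z_{t+1})\le f(z_t)-\eta\,\mathcal G(z_t)+2\eta\|v_t-\nabla f(z_t)\|_*+2\eta^2.\tag{4}$$

By Assumption 2, $f$ varies by at most 2 on $\mathcal X$. In case (a), summing (4) gives $\frac1T\sum_{t<T}\mathbb E\,\mathcal G(z_t)\le22\eta$.

In case (b), $\mathcal G\ge f-\min_{\mathcal X}f$. So (4) gives $\mathbb Ef(z_T)-\min_{\mathcal X}f\le2(1-\eta)^T+20\eta\le22\eta$.

By Markov's inequality, the failure probability is at most $0.22+0.1<1/3$ in both cases. The estimator is run $O(T/\eta)$ times. Lemmas 1 and 2 give the stated totals, and show that no sample is evaluated more than $K$ times. ∎

### A.4 Proof of Lemma 3

Let $A_1,\dots,A_k$ be an orthonormal basis of $\mathcal S$. Fix a power of two $r\in[\theta,m]$.

Let $P$ project onto the eigenvectors of $\sum_lA_lA_l^\top$ whose eigenvalues exceed $r/\theta$. This matrix has trace $k$, so $\mathrm{rank}\,P\le k\theta/r$. Define $P'$ in the same way from $\sum_lA_l^\top A_l$.

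**One-sided bound.** For $v\sim N(0,I_m)$, let $M=\sum_iv_iM_i$ be the $m\times k$ matrix with columns $(I-P)A_lv$. Then

$$\mathbb EM^\top M=\sum_iM_i^\top M_i\preceq I,\qquad\mathbb EMM^\top=\sum_iM_iM_i^\top\preceq\tfrac r\theta I.$$

By Wick's formula, for a unit vector $x$,

$$x^\top\mathbb E(M^\top M)^2x=\Big|\sum_iM_i^\top M_ix\Big|^2+\sum_{i,j}|M_j^\top M_ix|^2+\sum_{i,j}\langle M_j^\top M_ix,M_i^\top M_jx\rangle.$$

The first term is at most 1, and the second is at most $r/\theta$. The third is at most the second, by Cauchy–Schwarz. So $\mathbb E(M^\top M)^2\preceq(3r/\theta)I$.

The columns of $V_r$ give $r$ independent copies of $\mathbb EM^\top M-M^\top M\preceq I$. Apply Fact 2 to them, with $t=r/4$ and variance bound $3r^2/\theta$. Except with probability $ke^{-\theta/100}\le m^{-3}$, every $A\in\mathcal S$ satisfies

$$|AV_r|^2\ge|(I-P)AV_r|^2\ge r|(I-P)A|^2-\tfrac r4|A|^2.$$

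In the same way, $|A^\top U_r|^2\ge r|A(I-P')|^2-\frac r4|A|^2$.

**Combining the two sides.** If $PAP'=0$, then $|(I-P)A|^2+|A(I-P')|^2\ge|A|^2$. Hence

$$\mathcal C(A)\ge\tfrac12r^{-\gamma}|A|^2\quad\text{on a subspace of }\mathcal S\text{ of codimension at most }(k\theta/r)^2.\tag{5}$$

This holds for all admissible $r$ at once, except with probability $2(1+\log_2m)m^{-3}\le1/m$.

**Summing the eigenvalues.** Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $\mathcal C|_{\mathcal S}$. For each $i$, let $r$ be the least power of two exceeding $k\theta/\sqrt i$. Then $\theta\le r\le2k\theta/\sqrt i$.

If $r\le m$, then (5) and the min–max principle give $\lambda_i^{-1}\le2r^\gamma$. If $r>m$, then $\lambda_i^{-1}\le m^\gamma\le r^\gamma$. Therefore

$$\sum_i\lambda_i^{-1}\le4\theta k^\gamma\sum_{i\le k}i^{-\gamma/2}\le8\theta k^{1+\gamma/2}.$$

On the exceptional event the trace is at most $km$, which adds at most $k$ to the expectation. ∎

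### A.5 Proof of Theorems 2 and 3

Put $g=16\epsilon$. Let $J$ be the largest integer with $g2^JJ^6\le c_0$, where the small constant $c_0$ is fixed in Step 2. For small $\epsilon$ we have $2\le J\le C\ell$ and $2^J\ge c\,\epsilon^{-1}\ell^{-6}$. Put $s_0=c_0/J^4$.

#### Step 1. Hidden keys and noisy copies

Select $J$ disjoint blocks $x_1,\dots,x_J$ of the variable, each of dimension $m_0$. A *key* is a random element $u$ of a block, defined as follows.

| | Blocks | $m_0$ | $\rho_0$ | Key |
|---|---|---|---|---|
| Schatten | diagonal $m\times m$ blocks, $m=\lfloor n/J\rfloor$ | $m^2$ | $m^{\gamma/2}$ | $N(0,I/m_0)$ |
| Cube | $m=\lfloor d/J\rfloor$ coordinates | $m$ | $\sqrt m$ | uniform on $\{\pm m^{-1/2}\}^m$ |

In both cases $|x_i|\le\rho_0\|x\|$. The hypothesis on $d$ makes $m$ at least a large multiple of $\ell$.

Call a key *good* if $\frac12\le|u|^2\le4$ and $\rho_0\|u\|\le3$. Cube keys are always good. Gaussian keys are good except with probability $Ce^{-cm}$. For every fixed $y$,

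$$\mathbb P(|y-u|\le1/2)\le e^{-cm_0}.\tag{6}$$

For Gaussian keys this follows from Anderson's inequality and the lower chi-square tail. For cube keys it follows from Hoeffding's inequality.

Let $a=3Jg/\rho_0$. We define a *noisy copy* $\zeta=au+\Xi$ of the key, with $\mathbb E[\Xi\mid u]=0$.

*Schatten case.* Take $U_r,V_r$ as in Lemma 3, and further independent standard Gaussian matrices $G\in\mathbb R^{m\times m}$ and $G_r,G_r'\in\mathbb R^{m\times r}$. Set

$$\Xi=\frac sm\Big[m^{-\gamma/2}G+\sum_rr^{-(1+\gamma)/2}\big(G_rV_r^\top+U_rG_r'^\top\big)\Big],\qquad s=\frac{s_0}{21+18\log_2m}.$$

A matrix of rank $r$ has dual norm at most $r^{(1+\gamma)/2}$ times its operator norm. By Fact 3, $\|\Xi\|_*\le s_0$ except with probability $Ce^{-cm}$. Given $(U_r,V_r)_r$, the matrix $\Xi$ is centered Gaussian with covariance form $s^2\mathcal C/m^2$.

Suppose an observer repeatedly chooses a subspace $\mathcal S$ of some dimension $k\le\bar K$. The observer then sees $(U_r,V_r)_r$ and the projection onto $\mathcal S$ of a fresh noisy copy. Given any past, the law of $u$ is Gaussian with covariance at most $I/m^2$.

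Use the Gaussian channel formula, the bound $\ln\det(I+X)\le\mathrm{tr}\,X$, and Lemma 3. One observation then carries conditional mutual information at most

$$\frac{a^2}{2s^2}\,\mathbb E\,\mathrm{tr}(\mathcal C|_{\mathcal S})^{-1}\le k\iota,\qquad\iota:=\frac{9\theta a^2\bar K^{\gamma/2}}{2s^2}.\tag{7}$$

Lemma 3 applies because $\mathcal S$ is chosen before the copy is drawn.

*Cube case.* Let $s=s_0/2$ and $\delta=3Jg/s\le1$. Put $\zeta=s\chi e_j$, where $j$ is a uniform coordinate and $\chi=\pm1$ has conditional mean $\delta\sqrt m\,u_j$. Then $\mathbb E[\zeta\mid u]=au$ and $\|\Xi\|_1\le s_0$.

Given $u$, the law of $(j,\chi)$ has relative entropy at most $\delta^2$ from the uniform law. So even a fully revealed copy carries conditional information at most $\iota:=\delta^2$.

In both cases, with $\Lambda$ given by the formulas in Theorem 1,

$$m_0/\iota\ge c\,\ell^{-C}\Lambda\,\epsilon^{-2}.\tag{8}$$

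#### Step 2. The hard function

Call the binary words of length less than $J$ *nodes*, and those of length $J$ *leaves*. There are $M=2^J-1$ nodes. Give each node $w$ an independent key $u_w$.

Put $y_i=3Jx_i/\rho_0$, so that $|y_i|\le6J$ on $2\mathcal X$. A node $w$ of length $i-1$ uses block $i$. Write $x_w=x_i$, $y_w=y_i$ and $t_w=|y_w-u_w|$.

Fix three smooth monotone functions with values in $[0,1]$:

- $\alpha(t)=0$ for $t\le1/3$, and $\alpha(t)=1$ for $t\ge2/5$.
- $\beta(t)=1$ for $t\le1/5$, and $\beta(t)=0$ for $t\ge1/4$.
- $\varphi(t)=0$ for $t\le1/10$, $\varphi(t)=1$ for $t\ge1/2$, and $\varphi'\ge3$ on $[1/5,2/5]$.

Define weights by $P_\emptyset=1$, $P_{w0}=P_w\alpha(t_w)$ and $P_{w1}=P_w\beta(t_w)$. The supports of $\alpha$ and $\beta$ are disjoint. So near any point, at most one word of each length has nonzero weight.

Attach to each node $w$ the leaf $\bar w=w01\cdots1$. This uses every leaf except $1^J$ exactly once. Put

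$$V_{\bar w}=12J-\langle u_w,y_w\rangle,\qquad V_{1^J}=0.$$

Let $H_J=24J$ and $H_{i-1}=2H_i+1$. For a node $w$ of length $i-1$, put

$$V_w=\alpha(t_w)V_{w0}+\beta(t_w)V_{w1}+(1-\beta(t_w))H_i+\varphi(t_w).\tag{9}$$

If all keys are good, induction gives $0\le V_w\le H_i$ on $2\mathcal X$ for every word $w$ of length $i$.

A sample $\xi$ consists of independent noisy copies $\zeta_w=au_w+\Xi_w$, one for each node. Define

$$f=g\Big(V_\emptyset+\tfrac12\sum_i|y_i|^2\Big),\qquad F(x;\xi)=f(x)-\sum_wP_{\bar w}(x)\langle\Xi_w,x_w\rangle.$$

Unrolling (9) shows that $u_w$ and $\Xi_w$ enter $F$ only through $t_w$ and through the term $-P_{\bar w}\langle\zeta_w,x_w\rangle$.

We now check Assumptions 1 and 2 when all keys are good and all $\|\Xi_w\|_*\le s_0$. Take directions of norm at most one. Each of $\alpha(t_w),\beta(t_w),\varphi(t_w)$ has first derivative $O(J)$ and second derivative $O(J^2)$. So each weight has first and second derivatives $O(J^4)$.

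Locally, $V_\emptyset$ is a sum of at most $J+1$ weighted terms, each of size at most $H_0\le25J2^J$. Only one noise term is present. The first and second derivatives of $F$ on $2\mathcal X$ are therefore $O(g2^JJ^6+s_0J^4)=O(c_0)$. Fix $c_0\le1/2$ so that they are at most 1.

#### Step 3. A small gap requires the last key

Say that $x$ *hits* $w$ if $t_w\le1/2$. We claim that if all keys are good, every $x\in\mathcal X$ with $\mathcal G(x)\le\epsilon$ hits the node $1^{J-1}$.

Regard the $t_w$ and the leaf values as independent variables. The derivative of $V_\emptyset$ with respect to a leaf value is the weight of that leaf. For a node $w$ of length $i-1$,

$$\nu_w:=\frac{\partial V_\emptyset}{\partial t_w}=P_w\big[\alpha'V_{w0}+|\beta'|(H_i-V_{w1})+\varphi'\big]\ge P_w\varphi'(t_w)\ge0.$$

For each block $i$, let $w$ be its node of positive weight, or any of its nodes if there is none. By the chain rule,

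$$\nabla_{y_i}f=g\lambda_i(y_i-c_iu_w),\qquad\lambda_i=1+\frac{\nu_w}{t_w},\qquad c_i=1-\frac{1-P_{\bar w}}{\lambda_i}\in[0,1].$$

Here $\nu_w/t_w=0$ when $t_w\le1/10$.

Consider the point whose scaled blocks are $c_iu_w$ and which vanishes outside the blocks. Its norm is at most $\sum_i\rho_0\|u_w\|/(3J)\le1$, so it lies in $\mathcal X$. Using it in the definition of the gap gives

$$\mathcal G(x)\ge g\sum_i\lambda_i|y_i-c_iu_w|^2.\tag{10}$$

Walk down from the root. Move from $w$ to $w0$ if $t_w\ge2/5$, and to $w1$ if $t_w\le1/5$. Every visited word has weight 1.

- Suppose the walk stops at a node, so that $1/5<t_w<2/5$. Then $\lambda_i\ge3/t_w$ and $|y_i-c_iu_w|\ge t_w-2/\lambda_i\ge t_w/3$. The corresponding summand in (10) is at least $t_w/3\ge1/15$.
- Suppose it ends at a leaf $\bar w$. In the block of $w$ we have $c_i=1$ and $t_w\ge2/5$. That summand is at least $4/25$.

Since $\epsilon<g/15$, the walk must end at $1^J$. This proves the claim.

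#### Step 4. Each key must be paid for separately

Let $b=c_1m_0/\iota$ for a small constant $c_1$. Consider an algorithm with a budget of $N\le bM/2$ evaluations. Then $\ln((N+1)M)=O(\ell)$. Treat its output as one more, unanswered, query.

Order the nodes from left to right: the subtree of $w0$ precedes $w$, which precedes the subtree of $w1$. The last node is $1^{J-1}$. If $w^-$ is the predecessor of $w$, the path to $\bar w$ turns right at $w^-$. So $P_{\bar w}$ contains the factor $\beta(t_{w^-})$.

Let $\tau_w$ be the first round in which a query hits $w$ or a later node. Let $n_w$ be the number of evaluations in the rounds $j$ with $\tau_{w^-}\le j<\tau_w$. For the first node, take $\tau_{w^-}=1$. We show that

$$\mathbb P(\tau_w<\infty,\ n_w\le b)\le1/20.\tag{11}$$

Let $F^w$ be obtained from $F$ by replacing $t_{w'}$ with 1 for all $w'\succeq w$. Then $F^w=F$ near every point that hits no node $w'\succeq w$. In $F^w$, the leaf $\bar w'$ has weight zero for every $w'\succ w$. Therefore

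$$F^w(x;\xi)=R^w(x;\xi)-P^w(x)\langle\zeta_w,x_w\rangle,$$

where $R^w$ and $P^w$ involve only the keys and copies of nodes before $w$. If $w$ is not the first node, $P^w$ vanishes near every point that does not hit $w^-$.

Simulate the algorithm with answers from $F^w$, using the same randomness. Count evaluations from the first round that hits $w^-$, or from round 1 if $w$ is the first node. Stop when a round would bring this count above $b$. Record the queries of that round, but do not answer them.

On the event in (11), the simulation makes the same queries as the real run through round $\tau_w$. So one of its at most $N+1$ queries hits $w$ or a later node.

The later keys are independent of the simulation. By (6), one of them is hit with probability at most $(N+1)Me^{-cm_0}\le1/40$.

For $u_w$, condition on the algorithm's randomness and on the keys and copies of earlier nodes. The uncounted rounds do not depend on $u_w$. The counted rounds are handled by Step 1:

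- In the Schatten case, the answers in a round are determined by the projection of $\zeta_w$ onto the span of the queried blocks $x_w$.
- In the cube case, both values and gradients are determined by $\zeta_w$.

By the chain rule for mutual information, the simulation carries information at most $b\iota=c_1m_0$ about $u_w$. Apply Fact 4 with $p_0=(N+1)e^{-cm_0}\le e^{-cm_0/2}$. For small $c_1$, the probability of hitting $w$ is at most $1/40$. This proves (11).

If the last node is hit, then every $\tau_w$ is finite and $\sum_wn_w\le N\le bM/2$. So at least $M/2$ of the events in (11) occur. By Markov's inequality, the last node is hit with probability at most $1/10$.

#### Step 5. The nonconvex bounds

In the Schatten case, replace $\Xi_w$ by 0 whenever $\|\Xi_w\|_*>s_0$. The law of $\Xi_w$ is symmetric, so its mean remains zero. This changes the run with probability at most $NMCe^{-cm}\le1/100$.

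All keys are good with probability at least $99/100$. In that case the instance satisfies Assumptions 1 and 2.

By Step 3, an algorithm that succeeds with probability $2/3$ on every instance would hit the last node in Step 4 with probability at least $0.66-0.01>1/10$. This is a contradiction. Hence $Q_K(\epsilon)>bM/2$. Combining (8) with $M\ge c\,\epsilon^{-1}\ell^{-6}$ gives the stated bounds.

#### Step 6. The convex bounds

Repeat Step 1 with $J=1$, and let $F(x;\xi)=-\langle\zeta,x\rangle$. Truncate the noise as in Step 5. For a good key and small $\epsilon$, we have $\|\zeta\|_*\le6g+s_0\le1$, and $\delta\le1$ in the cube case. So the assumptions hold.

Moreover,

$$\max_{x\in\mathcal X}a\langle u,x\rangle\ge a|u|^2/\|u\|\ge g/2.$$

An $\epsilon$-optimal point $\hat x$ therefore satisfies $\langle u,\hat x/\rho_0\rangle\ge1/8$, while $|\hat x/\rho_0|\le1$. For a fixed point, this inequality has probability at most $e^{-m_0/128}$.

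By Step 1, $N$ evaluations with untruncated noise carry information at most $N\iota$ about $u$. If $N\le c_1m_0/\iota$, Fact 4 bounds the probability of the inequality by $1/10$. Bad keys and truncation each contribute at most $1/100$. Thus $Q_K^{\rm cvx}(\epsilon)>c_1m_0/\iota$, and (8) completes the proof. ∎
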